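\documentclass[10pt,reqno]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hE}{\widehat E}
\newcommand{\Phibar}{\bar\Phi}

\title{Optimal Detection of Hidden Regimes under Arbitrary Switching}
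\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Bayes filter is the benchmark for every estimator of a hidden regime. Under rare Markov switching its error is given by a formula of Khasminskii and Zeitouni. We determine this error for an arbitrary law of the regime path, to first order whenever the number of errors per sojourn tends to infinity. No stationarity, mixing or minimal spacing of the switches is assumed. When an error is weighted by the Kullback--Leibler divergence between the two emission laws, the loss of the filter is \(\Psi+O(S+\sqrt{S\Psi})\), where \(\Psi=\min_d\{R(d)+d\}\), \(R\) is the rate--distortion function of the path and \(S\) is the expected number of sojourns. The term \(\sqrt{S\Psi}\) cannot be improved, and the same curve determines the offline loss. For two Gaussian regimes with common variance this gives the error probability itself. For any number of regimes and any distinct emission laws whose log-likelihood ratios have finite variance, we identify the individual decisions of the filter. Outside a vanishing fraction of its errors, it agrees with an explicit deterministic procedure that sees no observations and uses the emission laws only through their divergences. The times at which the filter errs are therefore set by the path and not by the noise. Applications include bursty switching, where entropy does not determine the error, and the price of sliding windows outside the Markov case.
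\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In a regime-switching model an unobserved path \((E_t)\) with finitely many values selects the law \(F_{E_t}\) of each observation \(Y_t\). Rules for estimating the current regime are judged against the Bayes filter, so one needs to know how often the filter itself errs. For a Markov chain with a small switch rate \(\bar s\), a switch from \(j\) to \(i\) costs \(\log(1/\bar s)/\KL(F_i\|F_j)\) erroneous steps to first order \cite{KZ}. Pambukyan and Nersisyan \cite{PN} use this formula to show that, for two Gaussian regimes, the best sliding window errs twice as often as the filter. Their upper bound for the window needs no Markov property, and they ask what else in the switching law, besides \(\bar s\), governs the error of a window. We answer the corresponding question for the optimal decoder.

The Markov formula charges each switch separately, which is impossible in general. A sojourn may be too short to be noticed, several such sojourns may be noticed together, and a switch may be predictable from an earlier one that was itself missed. What survives is a comparison of two amounts of information. While a decoder reports \(j\) and the regime is \(i\), evidence against it accumulates at the rate \(\KL(F_i\|F_j)\). A correction of its past reports that has prior probability \(q\) requires \(\log(1/q)\) nats of evidence. We show that the filter behaves as if it made each correction when the first amount reaches the second, however many sojourns the correction involves. Its total loss is then the least cost of describing part of the path and paying for the rest. To our knowledge, neither statement has been proved before for general switching laws.

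\subsection{Main results}

Let \(E=(E_1,\ldots,E_n)\) have any law, let \(S\) be its expected number of sojourns, and put \(\rho(i,j):=\KL(F_i\|F_j)\). The relevant feature of the switching law is the \emph{description cost}
\[
\Psi:=\min_U\Bigl\{I(E;U)+\EE\sum_{t=1}^n\rho(E_t,U_t)\Bigr\},
\]
where \(U\) ranges over random paths coupled with \(E\). Constants below depend only on the emission laws.

\emph{The rate--distortion law} (Section~\ref{sec:rd}). The Bayes filter \(\hE\) satisfies
\[
\Psi-C\sqrt{S\Psi}\le\EE\sum_{t=1}^n\rho(E_t,\hE_t)\le\Psi+CS
\]
(Theorem~\ref{thm:rd}), and the order of the lower remainder is attained. When all divergences are equal, as for two Gaussian regimes with common variance, this determines the number of errors. The part of \(\Psi\) paid as distortion is the loss that remains when the decision can wait (Theorem~\ref{thm:offline}).

\emph{The query law} (Section~\ref{sec:query}). With unequal divergences, \(\Psi\) fixes only the order of the number of errors. We define a decoder \(D\) that receives no observations. It may ask whether a proposed correction of its record is true, but only when the divergence that the correction would remove is at least its surprisal. Then
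\[
\sum_{t=1}^n\PP(\hE_t\ne D_t)\le C\bigl(S+S^{1/4}\Psi^{3/4}\bigr)
\]
(Theorem~\ref{thm:query} and Corollary~\ref{cor:universal}). This gives the first-order error for any number of regimes. It also shows that two filters run on independent observations of one path make nearly the same mistakes, even for different emission laws with the same divergences.

\emph{Application to bursts and windows} (Section~\ref{sec:app}). A burst of short sojourns costs the smaller of its total divergence and the surprisal of its position. For two Gaussian regimes with long sojourns, the factor two of \cite{PN} is the smallest possible price of a uniform window, and it holds exactly when the switching has maximal entropy to first order.

The two laws are proved where they are stated. Appendix~\ref{app:proofs} contains the remaining proofs.

\subsection{Related work}

\emph{Filtering under rare switches.} Khasminskii and Zeitouni \cite{KZ} treat Markov chains whose transition probabilities vanish proportionally. In that setting the smoothing error is of the order of the switch rate \cite{SAD}, and so is the entropy rate of the path given the observations \cite{PQ}. Kaddouri and Ndaoud \cite{KN} find the online and offline Bayes risks of the symmetric two-state Gaussian chain up to universal constants, uniformly in the signal strength. All of these results use the Markov structure. We keep the emission laws fixed and leave the switching law free.

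\emph{Information and estimation.} In continuous-time white Gaussian noise, the causal squared error is proportional to the mutual information \cite{Duncan}, and the non-causal error to its derivative in the signal-to-noise ratio \cite{GSV}. Proposition~\ref{prop:baseline} is an approximate analogue of the first identity. The erasure argument for Theorem~\ref{thm:offline} is related to the area theorem of coding theory \cite{AKB}. Such identities leave the mutual information of the noisy model to be found. The bound \(I(E;Y)\le\Psi\) is a standard covering argument. General lower bounds, such as those of Haussler and Opper \cite{HO}, replace the Kullback--Leibler divergence by a smaller one. The matching lower bound is the new part of Theorem~\ref{thm:rd}.

\emph{Spread measures and planted models.} Comparing the truth with a posterior sample is the device behind Tao's entropy argument \cite{Tao} for the spread lemma of \cite{ALWZ,FKNP}, and behind its Bayesian proof \cite{MNSZ}. For sets planted in Bernoulli noise, Lee, Pernice, Rajaraman and Zadik \cite{LPRZ} express the offline error through expectation thresholds. Their result is sharp for weakly dense subgraphs and holds up to a constant in the threshold for general families under a worst-case prior. In those models the background is known. Here it is part of the hidden path, and we recover it by comparing the ages of two regimes. The questions of our decoder follow the density-restoring partitions of G\"o\"os, Pitassi and Watson \cite{GPW}. What we add is that this procedure, run along time, reproduces the Bayes filter.

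\section{Model and Decoders}\label{sec:model}

\subsection{Regimes and observations}

The path \(E=(E_1,\ldots,E_n)\) has an arbitrary known law on \(\cE^n\), where \(\cE:=\{1,\ldots,K\}\). A \emph{sojourn} is a maximal interval on which the path is constant, so the expected number of sojourns is
\[
S:=1+\sum_{t<n}\PP(E_{t+1}\ne E_t).
\]

\begin{assumption}[Emission laws]\label{ass:main}
Given \(E\), the observations \(Y=(Y_1,\ldots,Y_n)\) are independent with \(Y_t\sim F_{E_t}\). The laws \(F_1,\ldots,F_K\) are distinct and mutually absolutely continuous, and their densities satisfy \(\int\log^2(f_i/f_j)\,dF_i<\infty\) for all \(i,j\).
\end{assumption}

This assumption is in force throughout. Write
\[
\rho(i,j):=\KL(F_i\|F_j),\qquad \rho_{\min}:=\min_{i\ne j}\rho(i,j),\qquad \rho(e,u):=\sum_t\rho(e_t,u_t)\quad(e,u\in\cE^n),
\]
and let \(V\) be the largest variance of \(\log(f_i/f_j)\) under \(F_i\). Logarithms are natural. The letters \(C\) and \(c\) denote positive constants that may change from line to line. They depend on \(F_1,\ldots,F_K\), but never on \(n\) or on the law of \(E\).

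\subsection{Decoders and the description cost}

A decoder is a random path \(g=(g_1,\ldots,g_n)\). It is \emph{online} if \(g_t\) is a function of \(Y_1,\ldots,Y_t\), and \emph{offline} if \(g_t\) is a function of \(Y\). Its expected number of errors and its \emph{divergence loss} are
\[
\cN(g):=\sum_t\PP(g_t\ne E_t),\qquad \cL(g):=\EE\rho(E,g).
\]
They agree up to constant factors, and \(\cL=\rho_0\cN\) if \(\rho(i,j)=\rho_0\) for all \(i\ne j\). For Gaussian laws with common variance, \(\rho(i,j)=(\mu_i-\mu_j)^2/(2\sigma^2)\), so \(\cL\) measures the squared error of the decoded mean. The \emph{Bayes filter} \(\hE_t\) is a mode of the law of \(E_t\) given \(Y_1,\ldots,Y_t\). It minimizes \(\cN\) among online decoders.

Let \(R(d):=\min\{I(E;U):\EE\rho(E,U)\le d\}\) be the rate--distortion function of the path, where \(U\) takes values in \(\cE^n\). For \(\alpha>0\) put
\[
\Psi(\alpha):=\min_U\{I(E;U)+\alpha\,\EE\rho(E,U)\}=\min_{d\ge0}\{R(d)+\alpha d\},\qquad \Psi:=\Psi(1).
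\]
The choice \(U=E\) shows that \(\Psi\le H(E)\).

\subsection{Three standard inequalities}

The first two inequalities are variational formulas for the mutual information \cite{PW}, and we also use their conditional versions. For every law \(Q\) of the observations,
\begin{equation}\label{eq:radius}
I(E;Y)\le\EE\,\KL(P_{Y|E}\|Q).
\end{equation}
If \(A\) is discrete, \(\phi(A,B)\) is integrable and \(\EE e^{\phi(a,B)}\le1\) for every possible value \(a\) of \(A\), then the Donsker--Varadhan inequality gives
\begin{equation}\label{eq:dv}
I(A;B)\ge\EE\phi(A,B).
\end{equation}
Finally, for independent identically distributed \(\xi_1,\xi_2,\ldots\) with negative mean, Kingman's bound \cite{Kingman} is
\begin{equation}\label{eq:kingman}
\EE\sup_{k\ge0}(\xi_1+\cdots+\xi_k)\le\frac{\operatorname{Var}\xi_1}{2|\EE\xi_1|}.
\end{equation}
Table~\ref{tab:scope} gives the scope of each result.

\begin{table}[ht]
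\centering\small
\caption{Scope of the results under Assumption~\ref{ass:main}.}\label{tab:scope}
\begin{tabular}{@{}llll@{}}
\toprule
Result & Switching & Observations & Quantity determined\\
\midrule
Theorem~\ref{thm:rd} & arbitrary & general & online divergence loss\\
Corollary~\ref{cor:stationary} & stationary & equal divergences & error probability\\
Theorem~\ref{thm:offline} & arbitrary & general & offline divergence loss\\
Theorem~\ref{thm:query}, Corollary~\ref{cor:universal} & arbitrary & general & decisions, number of errors\\
Corollary~\ref{cor:window} & stationary, long sojourns & two Gaussian laws & price of a uniform window\\
\bottomrule
\end{tabular}
\end{table}

\section{Divergence Loss: The Rate--Distortion Law}\label{sec:rd}

\subsection{A baseline identity}

A filter is undecided for only a bounded number of steps per sojourn on average. At the other times it learns almost nothing if it is right, and it learns at the rate \(\rho\) if it is wrong. The next lemma makes this precise. It allows side information, which is needed later.

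\begin{lemma}[Loss and information]\label{lem:polar}
Let \((\cH_t)_{0\le t\le n}\) be a filtration such that \(Y_t\) is \(\cH_t\)-measurable and has law \(F_{E_t}\) given \(E\) and \(\cH_{t-1}\). Let \(p_t\) be the law of \(E_t\) given \(\cH_{t-1}\), let \(j_t\) be a mode of \(p_t\), and put
\[
r_t:=1-p_t(j_t),\qquad T:=\sum_tI(E;Y_t\mid\cH_{t-1}).
\]
\begin{enumerate}[label=(\roman*)]
\item \(\sum_t\PP(r_t>\epsilon)\le CS/\epsilon\) for every \(\epsilon\in(0,1)\).
\item The decoder \(j=(j_t)\) satisfies \(\cL(j)\le T+CS\).
\item If each \(g_t\) is \(\cH_{t-1}\)-measurable, then \(\cL(g)\ge T\) and \(\sum_t\PP(g_t\ne j_t)\le C(\cL(g)-T+S)\).
\end{enumerate}
\end{lemma}

For a decoder \(g\), let \(g^-\) be its delay by one step, so that \(g^-_t:=g_{t-1}\) and \(g^-_1:=1\). Since \(\rho(E_{t+1},g_t)=\rho(E_t,g_t)\) except at a switch,
\begin{equation}\label{eq:delay}
|\cL(g^-)-\cL(g)|\le CS.
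\end{equation}

\begin{proposition}[Baseline identity]\label{prop:baseline}
Every online decoder satisfies \(\cL(g)\ge I(E;Y)-CS\), and the Bayes filter satisfies \(\cL(\hE)\le I(E;Y)+CS\).
\end{proposition}

Both statements are proved in Appendix~\ref{app:rd}. It remains to remove the observations from \(I(E;Y)\).

\subsection{The rate--distortion law}

\begin{theorem}[Rate--distortion law]\label{thm:rd}
For every \(n\) and every law of \(E\),
\begin{equation}\label{eq:info-rd}
\Psi-C\sqrt{S\Psi}\le I(E;Y)\le\Psi,
\end{equation}
where \(C\) depends only on \(K\) and on upper bounds for \(V\) and \(1/\rho_{\min}\). Consequently
\begin{equation}\label{eq:rd-law}
\Psi-C\sqrt{S\Psi}\le\cL(\hE)\le\Psi+CS,
\end{equation}
and the lower bound holds for every online decoder.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Take a minimizer \(U\) that is independent of \(Y\) given \(E\). Then \(I(E;Y)\le I(E;U)+I(E;Y\mid U)\). By \eqref{eq:radius} with \(Q=\prod_tF_{U_t}\), the last term is at most \(\EE\rho(E,U)\).

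\emph{The older regime.} For the lower bound, draw \(E'\) from the law of \(E\) given \(Y\), independently of \(E\) given \(Y\). The triples \((E,E',Y)\) and \((E',E,Y)\) have the same law. Let \(\tau_t:=\max\{k\le t:E_{t-k+1}=\cdots=E_t\}\) be the age of the current regime, define \(\tau'_t\) from \(E'\) in the same way, and put
\[
U_t:=\begin{cases}E'_t,&\tau_t\le\tau'_t,\\ E_t,&\tau_t>\tau'_t.\end{cases}
\]
On a sojourn of \(E\) that starts at time \(a\), the inequality \(\tau_t\le\tau'_t\) means that \(E'\) is constant on \([a,t]\). On a sojourn of \(E'\) that starts at \(a\), the inequality \(\tau_t>\tau'_t\) means that \(a>1\) and \(E\) is constant on \([a-1,t]\). Hence \(U\) has the following property.
\begin{quote}
\((\ast)\) Within a sojourn of either path, the times at which \(U\) differs from that path form an initial segment, possibly empty, on which \(U\) is constant.
\end{quote}
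Since \(I(E';E\mid Y)=0\), the chain rule gives
\begin{equation}\label{eq:split}
I(E;Y)=I(E';Y)=I(E';E,Y)=I(E';E)+I(E';Y\mid E).
\end{equation}
Fix \(\delta\in(0,1/2]\). We show that the last term pays for the distortion of \(U\), and the preceding one for its rate.

\emph{Distortion.} Given \(E\), a product of the ratios \((f_{e'_t}/f_{E_t})(Y_t)\) over a fixed set of times has mean one, for every fixed path \(e'\). By \eqref{eq:dv} and then by the symmetry between \(E\) and \(E'\),
\[
I(E';Y\mid E)\ge\EE\sum_t\one\{\tau'_t\le\tau_t\}\log\frac{f_{E'_t}}{f_{E_t}}(Y_t)
=\EE\sum_t\one\{\tau_t\le\tau'_t\}\log\frac{f_{E_t}}{f_{E'_t}}(Y_t)
=\EE\sum_t\log\frac{f_{E_t}}{f_{U_t}}(Y_t).
\]
Condition on \(E\), take a sojourn in regime \(i\), and let \(j\ne i\). Along this sojourn the variables \((1-\delta)\rho(i,j)-\log(f_i/f_j)(Y_t)\) are independent and identically distributed with mean \(-\delta\rho(i,j)\). By \eqref{eq:kingman}, their largest sum over an initial segment, the empty one included, has mean at most \(V/(2\delta\rho_{\min})\). Summing over \(j\) and over the sojourns, and using \((\ast)\),
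\begin{equation}\label{eq:distortion}
I(E';Y\mid E)\ge(1-\delta)\,\EE\rho(E,U)-\frac{KVS}{2\delta\rho_{\min}}.
\end{equation}

\emph{Rate.} By \((\ast)\), the path \(U\) is determined by \(E'\) together with one regime and one length \(k\ge0\) for each sojourn of \(E'\). Put \(\gamma:=\delta\rho_{\min}\), and give such a pair the probability \(K^{-1}(1-e^{-\gamma})e^{-\gamma k}\). Entropy is at most cross-entropy, and \(-\log(1-e^{-\gamma})\le1/\gamma\), so
\[
H(U\mid E')\le S\Bigl(\log K+\frac1\gamma\Bigr)+\gamma\sum_t\PP(U_t\ne E'_t).
\]
By symmetry,
\[
\PP(U_t\ne E'_t)=\PP(E_t\ne E'_t,\ \tau_t>\tau'_t)=\PP(E_t\ne E'_t,\ \tau_t<\tau'_t)\le\PP(U_t\ne E_t).
\]
Therefore
\begin{equation}\label{eq:rate}
I(E';E)\ge I(E;U)-H(U\mid E')\ge I(E;U)-\delta\,\EE\rho(E,U)-S\Bigl(\log K+\frac1{\delta\rho_{\min}}\Bigr).
\end{equation}

\emph{Conclusion.} By \eqref{eq:split}--\eqref{eq:rate}, \(I(E;Y)\ge(1-2\delta)\Psi-CS/\delta\). If \(\Psi\ge4S\), take \(\delta=\sqrt{S/\Psi}\). This gives \eqref{eq:info-rd}, and Proposition~\ref{prop:baseline} gives the lower bound for online decoders because \(S\le\sqrt{S\Psi}\). If \(\Psi<4S\), both lower bounds are trivial for \(C\ge2\). The upper bound in \eqref{eq:rd-law} follows from Proposition~\ref{prop:baseline} in either case.
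\end{proof}

Along any sequence of switching laws, \eqref{eq:rd-law} shows that \(\cN(\hE)/S\to\infty\) if and only if \(\Psi/S\to\infty\), and in that case \(\cL(\hE)/\Psi\to1\). Proposition~\ref{prop:burst}(ii) shows that the term \(\sqrt{S\Psi}\) is needed.

Now let \((E_t)\) be stationary with switch rate \(\bar s:=\PP(E_{t+1}\ne E_t)\), and let \(\Psi_n\) be the description cost of \(n\) steps. Describing two consecutive segments separately shows that \(\Psi_n\) is subadditive, so \(\psi:=\lim\Psi_n/n\) exists. The error \(\PP(\hE_t\ne E_t)\) is nonincreasing in \(t\), with a limit \(P_{\mathrm{Bayes}}\). Dividing \eqref{eq:rd-law} by \(n\) gives the following.

\begin{corollary}[Stationary switching]\label{cor:stationary}
If \(\rho(i,j)=\rho_0\) for all \(i\ne j\), then for every stationary switching law
\[
\psi-C\sqrt{\bar s\,\psi}\le\rho_0P_{\mathrm{Bayes}}\le\psi+C\bar s.
\]
\end{corollary}

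\subsection{Offline decoding}

Let \(\cL_{\mathrm{off}}\) be the least divergence loss of an offline decoder. The function \(\Psi(\alpha)\) is concave. Where it is differentiable, its derivative is the distortion \(d\) that minimizes \(R(d)+\alpha d\).

\begin{theorem}[Offline loss]\label{thm:offline}
For every law of \(E\) and every \(\delta\in(0,1/2]\),
\[
\frac{\Psi(1+\delta)-\Psi(1)}{\delta}-\frac{C\sqrt{S\Psi}}{\delta}
\le\cL_{\mathrm{off}}\le
\frac{\Psi(1)-\Psi(1-\delta)}{\delta}+\frac{C(S+\sqrt{S\Psi})}{\delta}.
\]
In particular, suppose that \(\Psi/S\to\infty\) and that \(\Psi(\alpha)/\Psi\) converges near \(\alpha=1\) to a function \(\chi\) that is differentiable at \(1\). Then \(\cL_{\mathrm{off}}/\cL(\hE)\to\chi'(1)\).
\end{theorem}

The proof is in Appendix~\ref{app:rd}. To first order, both losses can thus be read from the tangent of slope \(-1\) to the rate--distortion curve. It touches the curve at the offline loss and meets the distortion axis at the online loss.

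\section{Number of Errors: The Query Law}\label{sec:query}

The divergence loss does not say which regimes are confused. Nor can \(\Psi\) say this, since it is unchanged by time reversal while the number of errors is not (Example~\ref{ex:reversal}). We therefore describe the decisions of the filter one at a time.

\subsection{The query decoder}

Fix an integer \(w\ge1\) and let \(N:=\lfloor n/w\rfloor\). Cut the time axis into consecutive blocks \(\cT_1,\ldots,\cT_N\) of length \(w\) and a remainder \(\cT_{N+1}\). For \(x\le N\), let \(X_x:=i\) if the path equals \(i\) throughout \(\cT_x\), and \(X_x:=\ast\) if it is not constant there. We set \(\rho(\ast,j):=0\).

The decoder keeps a \emph{record} \(u_1,u_2,\ldots\in\cE\), with one entry per block, and a list of answers to questions about \(X\). It starts with the forecast \(v_1:=1\). Stage \(b=1,\ldots,N\) has three steps.
\begin{enumerate}
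\item Append the entry \(u_b:=v_b\).
\item A \emph{correction} is a nonempty set \(J\subset\{1,\ldots,b\}\) with labels \(a\in\cE^J\) such that \(a_x\ne u_x\) for all \(x\in J\). It is \emph{due} if
\begin{equation}\label{eq:due}
w\sum_{x\in J}\rho(a_x,u_x)\ \ge\ \log\frac1{\PP(X_J=a\mid\text{answers so far})}.
\end{equation}
While some correction is due, take the first one in a fixed order and ask whether \(X_J=a\). Store the answer, and if it is yes, set \(u_J:=a\).
\item Set \(v_{b+1}:=u_b\).
\end{enumerate}
The \emph{query decoder} is \(D_t:=v_b\) for \(t\in\cT_b\), \(1\le b\le N+1\).

A refuted correction has conditional probability zero, and so does any correction that involves an entry already changed. Hence every stage terminates, and the entry \(u_x\) changes at most once, from \(v_x\) to \(X_x\). Each \(D_t\) is a deterministic function of \(E_1,\ldots,E_{t-1}\), specified by \(w\), the law of \(E\) and the matrix \(\rho\).

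\subsection{The query law}

\begin{theorem}[Query law]\label{thm:query}
There is an integer \(w_0\), depending only on the emission laws, such that for every \(w\ge w_0\), every \(n\) and every law of \(E\),
\[
\sum_{t=1}^n\PP(\hE_t\ne D_t)\le C\Bigl(\frac{\Psi}{\sqrt w}+Sw^{3/2}\Bigr).
\]
\end{theorem}

\begin{proof}
We show that both decoders are nearly optimal for an observer who has the observations and the answers together. Lemma~\ref{lem:polar} then forces them to agree.

\emph{Notation.} Let \(Z_b\) be the list of answers at the end of stage \(b\), with \(Z_0\) empty and \(Z_{N+1}:=E\). Each \(Z_b\) is a function of \(E\) and determines \(Z_{b-1}\). Let \(Y^b\) be the observations in the first \(b\) blocks, and \(\cG_b:=\sigma(Z_b,Y^b)\). Put
\[
\cW:=\bigl\{x\le N:X_x\notin\{v_x,\ast\}\bigr\},\qquad G:=\EE\sum_{x\in\cW}w\rho(X_x,v_x).
\]
For \(b\le N\), let \(J_b\) be the set of entries changed at stage \(b\), and let \(J_{N+1}\) consist of the elements of \(\cW\) that are never changed. These sets partition \(\cW\). The expected number of blocks with \(X_x=\ast\) is at most \(S\), so
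\begin{equation}\label{eq:G}
\EE|\cW|\le CG/w,\qquad\cL(D)\le G+CSw.
\end{equation}
The forecast changes at stage \(b\) exactly when \(b\in J_b\), and it then becomes \(X_b\). Two consecutive such stages have different values of \(X_b\). Therefore
\begin{equation}\label{eq:changes}
\EE\,\#\{b\le N:v_{b+1}\ne v_b\}=\EE\,\#\{b\le N:b\in J_b\}\le S.
\end{equation}
Write \(\eta:=G/\sqrt w+Sw^{3/2}\).

\emph{The answers describe the path.} A question whose answer is yes with conditional probability \(q\) has entropy at most \(q(1+\log(1/q))\). By the chain rule, \(H(Z_N)\) is at most the expected sum of \(1+\log(1/q)\) over the questions answered yes. Thus \eqref{eq:due} gives
\[
H(Z_N)\le\EE\sum_{b\le N}\sum_{x\in J_b}\bigl(1+w\rho(X_x,v_x)\bigr).
\]
Let \(U\) equal the final entry \(u_x\) on \(\cT_x\) for \(x\le N\), and \(1\) on the remainder. It is a function of \(Z_N\), and \(\EE\rho(E,U)\le\EE\sum_{x\in J_{N+1}}w\rho(X_x,v_x)+CSw\). Adding the two bounds,
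\begin{equation}\label{eq:psi-G}
\Psi\le G+C\eta.
\end{equation}

\emph{No correction is due between stages.} Let \(1\le b\le N+1\), fix a value of \(Z_{b-1}\), and let \(J\subset\{1,\ldots,b-1\}\) consist of entries that have not been changed by the end of stage \(b-1\). For every \(a\in(\cE\cup\{\ast\})^J\),
\[
\PP(X_J=a\mid Z_{b-1})\le\exp\Bigl(-w\sum_{x\in J}\rho(a_x,v_x)\Bigr).
\]
Indeed, dropping the coordinates with \(a_x\in\{v_x,\ast\}\) can only increase the left side and does not change the right side. What remains is either empty or a correction that is not due. Summing over \(a\),
\begin{equation}\label{eq:spread}
\EE\Bigl[\exp\Bigl(w\sum_{x\in J}\rho(X_x,v_x)\Bigr)\Bigm|Z_{b-1}\Bigr]\le(K+1)^{|J|}.
\end{equation}

\emph{The observations anticipate the answers.} Put \(J_b^\circ:=J_b\setminus\{b\}\). Draw \((J',a')\) from the law of \((J_b^\circ,X_{J_b^\circ})\) given \(\cG_{b-1}\), independently of \(E\) given \(\cG_{b-1}\). Since \((J_b^\circ,X_{J_b^\circ})\) is a function of \(Z_b\),
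\[
I(Z_b;Y^{b-1}\mid Z_{b-1})\ge I(J',a';Y^{b-1}\mid Z_{b-1})=I(J',a';E,Y^{b-1}\mid Z_{b-1}).
\]
We bound the last term by \eqref{eq:dv}, conditionally on \(Z_{b-1}\), with
\[
\phi:=\sum_{x\in J'}\Bigl[\sum_{t\in\cT_x}\log\frac{f_{a'_x}}{f_{E_t}}(Y_t)+w\rho(X_x,v_x)-\log(K+1)\Bigr].
\]
For a fixed possible value of \((J',a')\), the product of likelihood ratios has mean one given \(E\), and \(J'\) consists of unchanged entries. So \eqref{eq:spread} verifies the hypothesis of \eqref{eq:dv}.

To evaluate \(\EE\phi\), put
\[
\zeta_x:=\sum_{t\in\cT_x}\log\frac{f_{E_t}}{f_{v_x}}(Y_t)-w\rho(X_x,v_x),\qquad q_{b,x}:=\PP(x\in J_b\mid\cG_{b-1}).
\]
The bracket in \(\phi\) equals \(\sum_{t\in\cT_x}\log(f_{a'_x}/f_{v_x})(Y_t)-\log(K+1)-\zeta_x\). Its first two terms depend only on \((J',a')\) and \(\cG_{b-1}\). In their expectation we may therefore replace \((J',a')\) by \((J_b^\circ,X_{J_b^\circ})\), and then average over the observations given \(E\). For the third term we use the conditional independence of \(J'\) and \(E\). This gives
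\begin{equation}\label{eq:stage}
I(Z_b;Y^{b-1}\mid Z_{b-1})\ge\EE\sum_{x\in J_b^\circ}\bigl[w\rho(X_x,v_x)-\log(K+1)\bigr]-\EE\sum_{x<b}q_{b,x}\zeta_x.
\end{equation}

\emph{Each block is corrected at most once.} Summed over \(b\), the last term of \eqref{eq:stage} becomes \(\EE\sum_x\Lambda_x\zeta_x\), where \(\Lambda_x:=\sum_{b=x+1}^{N+1}q_{b,x}\). The sets \(J_b\) are disjoint, so \(\EE[\sum_{b'\ge b}q_{b',x}\mid\cG_{b-1}]\le1\). Hence
\[
\EE\Lambda_x^2\le2\sum_{b>x}\EE\Bigl[q_{b,x}\sum_{b'\ge b}q_{b',x}\Bigr]\le2\,\EE\Lambda_x\le2\,\PP(x\in\cW).
\]
Given \(E\), the variable \(\zeta_x\) vanishes if \(X_x=v_x\), is centred with variance at most \(Vw\) if \(x\in\cW\), and has second moment at most \(Cw^2\) if \(X_x=\ast\). By the Cauchy--Schwarz inequality and \eqref{eq:G},
\[
\EE\sum_x\Lambda_x\zeta_x\le C\sqrt{G/w}\,\sqrt{G+Sw^2}\le C\bigl(G/\sqrt w+\sqrt{GSw}\bigr)\le C\eta.
\]
By \eqref{eq:changes}, using \(J_b^\circ\) in place of \(J_b\) loses at most \(CSw\) in total. Summing \eqref{eq:stage} therefore gives
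\begin{equation}\label{eq:anticipate}
\sum_{b=1}^{N+1}I(Z_b;Y^{b-1}\mid Z_{b-1})\ge G-C\eta.
\end{equation}

\emph{The joint observer.} For \(t\in\cT_b\) let \(\cH_{t-1}:=\sigma(Z_b,Y_1,\ldots,Y_{t-1})\), and let \(\cH_n:=\sigma(E,Y)\). Since the answers are functions of \(E\), this filtration satisfies the hypotheses of Lemma~\ref{lem:polar}. Let \(T\) and \(j_t\) be as there. With \(\Theta_b:=I(E;Y^b\mid Z_b)\) and \(\Theta_0=0\), the chain rule gives, for \(b\le N\),
\[
\Theta_b-\Theta_{b-1}=I(E;Y_{\cT_b}\mid Z_b,Y^{b-1})-I(Z_b;Y^{b-1}\mid Z_{b-1}).
\]
Moreover \(\Theta_N=I(Z_{N+1};Y^N\mid Z_N)\), and the times in \(\cT_{N+1}\) contribute nothing to \(T\). Summing over \(b\) shows that the left side of \eqref{eq:anticipate} equals \(T\). This step is a form of the conservation law for directed information \cite{Massey}.

Both \(D_t\) and \(\hE^-_t\) are \(\cH_{t-1}\)-measurable. By \eqref{eq:anticipate}, Lemma~\ref{lem:polar}(iii), \eqref{eq:delay}, \eqref{eq:rd-law} and \eqref{eq:psi-G},
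\begin{equation}\label{eq:chain}
G-C\eta\le T\le\cL(\hE^-)\le\Psi+CS\le G+C\eta.
\end{equation}
With \eqref{eq:G}, it follows that \(\cL(\hE^-)-T\) and \(\cL(D)-T\) are both at most \(C\eta\). By Lemma~\ref{lem:polar}(iii), each of the two decoders differs from \(j_t\) at no more than \(C\eta\) times on average. Hence \(\sum_{t<n}\PP(\hE_t\ne D_{t+1})\le C\eta\), and \eqref{eq:changes} gives \(\sum_t\PP(\hE_t\ne D_t)\le C\eta\).

Finally, \eqref{eq:chain} implies \(G\le\Psi+CG/\sqrt w+CSw^{3/2}\). If \(w_0\) is large enough, then \(G\le2\Psi+CSw^{3/2}\), and so \(\eta\le C(\Psi/\sqrt w+Sw^{3/2})\).
\end{proof}

\begin{corollary}[First-order error and universality]\label{cor:universal}
Let \(w:=w_0+\lceil\sqrt{\Psi/S}\rceil\).
\begin{enumerate}[label=(\roman*)]
\item \(\sum_t\PP(\hE_t\ne D_t)\le C(S+S^{1/4}\Psi^{3/4})\). Along any sequence of switching laws with \(\cN(\hE)/S\to\infty\), this bound is \(o(\cN(\hE))\), and \(\cN(\hE)=\cN(D)(1+o(1))\).
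\item Let \(\widetilde Y\) be a second sequence of observations of the same path, satisfying Assumption~\ref{ass:main} with emission laws that have the same matrix \(\rho\). Its Bayes filter \(\widetilde E\) satisfies
\[
\sum_t\PP(\hE_t\ne\widetilde E_t)\le C(S+S^{1/4}\Psi^{3/4}),
\]
where \(C\) depends on both families. This holds for any joint law of \(Y\) and \(\widetilde Y\) given \(E\), including the independent one.
\end{enumerate}
\end{corollary}

\begin{proof}
Part~(i) follows from Theorem~\ref{thm:query}, since \(\cN(\hE)\) is of order \(\Psi\) when \(\Psi/S\) is large. For~(ii), take \(w_0\) large enough for both families and compare both filters with the same decoder \(D\).
\end{proof}

\section{Application: Bursts and Windows}\label{sec:app}

\subsection{Bursts}

Divide the horizon into \(M\) slots of length \(m\). The path equals \(1\) except in one uniformly chosen slot, where it follows an independent random pattern \(B\in\cE^m\). The total divergence of the burst is \(W:=\sum_{t\le m}\rho(B_t,1)\).

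\begin{proposition}[Cost of a burst]\label{prop:burst}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For \(\alpha\in[1/2,2]\),
\[
\EE\min\{\alpha W,\log M\}-C\le\Psi(\alpha)\le\EE\min\{\alpha W,\log M\}+H(B).
\]
\item If \(B\equiv2\) and \(M=\lceil e^{m\rho(2,1)}\rceil\), then \(\cL(\hE)\le\Psi-c\sqrt{S\Psi}\) for all large \(m\).
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:app}. As an illustration, take two Gaussian regimes with common variance, and build \(B\) from excursions into regime~\(2\), inside the slot, of divergence \(\frac12\log M+O(1)\) each. Under one law \(B\) contains two excursions, and under another it contains one or three with equal probability. The two laws have the same \(S\), the same excursion length and the same entropy \(\log M+O(1)\). Yet as \(M\to\infty\) their Bayes losses are asymptotic to \(\log M\) and \(\frac34\log M\). By Theorem~\ref{thm:offline}, one third of the second loss remains offline.

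\begin{example}[Time reversal]\label{ex:reversal}
Take Gaussian laws with unit variance and means \(0,1,2\), so that \(\rho(2,1)=1/2\) and \(\rho(3,1)=2\). Let \(M:=\lfloor e^{w^2}\rfloor\), and let \(B\) consist of \(w^2\) steps of regime~\(2\) followed by \(w^2\) steps of regime~\(3\). Then \(S\le4\) and \(\Psi=w^2+O(1)\).

Run the query decoder with block length \(w\). Until the first yes, a correction of positive probability concerns a single slot. Since \(W\ge\log M\), each slot is tested by the time it ends. Slot \(k\) is therefore tested when the divergence of its elapsed blocks first reaches \(\log(M-k+1)\). For a uniform \(k\), this threshold falls short of \(w^2\) by \(O(1)\) on average. After a yes the path is known, and only \(O(w)\) further errors occur. The first half of the burst supplies divergence \(w^2/2\), and the missing half takes \(w^2/4\) more steps. By Theorem~\ref{thm:query},
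\[
\cN(\hE)=\tfrac54w^2+O(w^{3/2}).
\]
For the time-reversed law regime~\(3\) comes first, and the same argument gives \(\cN(\hE)=\frac12w^2+O(w^{3/2})\).
\end{example}

\subsection{Long sojourns and sliding windows}

For a stationary path, let \(h\) be its entropy rate and \(\bar s_m\) the probability that a sojourn shorter than \(m\) starts at a given time. When short sojourns are rare, little is saved by leaving part of the path undescribed.

\begin{proposition}[Long sojourns]\label{prop:long}
For every stationary switching law and every \(m\ge1\),
\[
h-C(\bar s+m\bar s_m+e^{-cm})\le\psi\le h.
\]
\end{proposition}

Now take two Gaussian regimes with variance \(\sigma^2\) and means \(\Delta\) apart. As in \cite{PN}, the uniform window reports the regime whose mean is nearest to the average of the last \(m\) observations. Let \(P^\star\) be the infimum of its stationary error over \(m\), and put \(\kappa:=\bar s\sigma^2/\Delta^2\) and \(\ell:=\log(1/\bar s)\). The entropy per switch \(\bar h:=h/\bar s\) is at most \(\ell+1\).

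\begin{corollary}[Price of a window]\label{cor:window}
Fix \(\Delta/\sigma\), and consider stationary laws with \(\bar s\to0\), \(\bar h\to\infty\) and \(\bar s_k/\bar s=o(\bar h/\ell)\) for \(k:=\lceil\ell^3\rceil\). Then
\[
P_{\mathrm{Bayes}}=2\kappa\bar h\,(1+o(1)),\qquad P^\star=4\kappa\ell\,(1+o(1)).
\]
\end{corollary}

Both results are proved in Appendix~\ref{app:app}. The ratio of the two errors is \((2\ell/\bar h)(1+o(1))\), which tends to two exactly when \(\bar h\sim\ell\). For independent identically distributed sojourns, \(\bar h\) is the entropy of the sojourn law. Geometric sojourns have \(\bar h\sim\ell\), in agreement with \cite{KZ,PN}. Poisson sojourns have \(\bar h\sim\ell/2\), and the window then loses a factor four.

\section{Discussion}\label{sec:discussion}

When the filter makes many errors per sojourn, the emission laws affect it only through the matrix \(\rho\). The switching law enters the divergence loss through one tangent of its rate--distortion curve, and it enters the individual decisions through the comparison \eqref{eq:due}. Once the switching law is specified, any practical decoder can be measured against these benchmarks.

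The results have limits. If the number of errors per sojourn stays bounded, they give only the bound \(\cN(\hE)=O(S)\). The constants deteriorate as the emission laws approach one another, so the weak-signal regime of \cite{KN} is not covered. The query decoder examines exponentially many corrections, so it is a tool for analysis and not a fast algorithm.

The lower remainder in Theorem~\ref{thm:rd} has the right order. We do not know whether the term \(S^{1/4}\Psi^{3/4}\) in Corollary~\ref{cor:universal} can be reduced to the same order \(\sqrt{S\Psi}\). We also do not know whether a similar law holds when the observer chooses among several channels at each step.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:rd}}\label{app:rd}

\begin{proof}[Proof of Lemma~\ref{lem:polar}]
For a law \(p\) on \(\cE\), let \(F_p:=\sum_ip(i)F_i\), with density \(f_p\). Write \(\|\cdot\|\) for the total variation distance, with values in \([0,1]\), and \(\theta:=\min_{i\ne j}\|F_i-F_j\|>0\). For every regime \(k\),
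\[
\sum_ip(i)\rho(i,k)=\sum_ip(i)\KL(F_i\|F_p)+\KL(F_p\|F_k).
\]
At \(p=p_t\) the first term on the right has mean \(I(E;Y_t\mid\cH_{t-1})\). Hence, for \(g\) as in~(iii),
\begin{equation}\label{eq:compensation}
\cL(g)=T+\sum_t\EE\,\KL(F_{p_t}\|F_{g_t}).
\end{equation}

(i) It suffices to prove that, for \(\epsilon\in(0,1]\),
\begin{equation}\label{eq:occupation}
\sum_t\PP(\epsilon/2<r_t\le\epsilon)\le CS/\epsilon,
\end{equation}
and to sum over dyadic scales. Let \(\varphi(x):=\epsilon x/(\epsilon+x)\) and \(\Gamma(p):=\sum_i\varphi(p(i))\). The function \(\Gamma\) is concave, takes values in \([0,1]\) and is \(1\)-Lipschitz for the \(\ell^1\) norm.

Let \(\pi_t(i):=p_t(i)f_i(Y_t)/f_{p_t}(Y_t)\) be the law of \(E_t\) given \(\cH_{t-1}\) and \(Y_t\), and let \(\pi'_t\) be its law given \(\cH_t\). Jensen's inequality gives \(\EE\Gamma(\pi'_t)\le\EE\Gamma(\pi_t)\), and
\begin{equation}\label{eq:step}
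\EE\|p_{t+1}-\pi'_t\|_1\le2\,\PP(E_{t+1}\ne E_t).
\end{equation}
Telescoping therefore yields
\begin{equation}\label{eq:budget}
\sum_t\EE[\Gamma(p_t)-\Gamma(\pi_t)]\le2S.
\end{equation}
Since \(\EE[\pi_t\mid\cH_{t-1}]=p_t\), each coordinate contributes a nonnegative amount to \(\EE[\Gamma(p_t)-\Gamma(\pi_t)\mid\cH_{t-1}]\).

Suppose that \(\epsilon/2<r_t\le\epsilon\). We claim that some regime \(k\) satisfies
\[
\|F_{p_t}-F_k\|\ge\frac\theta2,\qquad\frac{\epsilon}{2K}\le p_t(k)\le\frac{2\epsilon}{\theta}.
\]
If \(\|F_{p_t}-F_{j_t}\|\ge\theta/2\), then \(\epsilon\ge r_t\ge\theta/2\), and \(k=j_t\) works. Otherwise the most probable regime other than \(j_t\) works, by the triangle inequality. On \([0,2\epsilon/\theta]\) we have \(-\varphi''\ge c/\epsilon\). Moreover \(\EE[(p_t(k)-\pi_t(k))_+\mid\cH_{t-1}]=p_t(k)\|F_{p_t}-F_k\|\). By Taylor's formula and Jensen's inequality,
\[
\EE\bigl[\varphi(p_t(k))-\varphi(\pi_t(k))\bigm|\cH_{t-1}\bigr]\ge\frac c\epsilon\,\EE\bigl[(p_t(k)-\pi_t(k))_+^2\bigm|\cH_{t-1}\bigr]\ge c\epsilon.
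\]
With \eqref{eq:budget}, this proves \eqref{eq:occupation}.

(ii) For \(i\ne j\) and \(r\in[0,1]\), Jensen's inequality gives \(\int\log(1-r+rf_i/f_j)\,dF_j\le0\). Hence
\[
\KL\bigl((1-r)F_j+rF_i\,\big\|\,F_j\bigr)\le r\int\log(1+rf_i/f_j)\,dF_i.
\]
Let \(\omega(r)\) be the sum of the integrals on the right over all pairs \(i\ne j\). It is increasing in \(r\), and by convexity \(\KL(F_{p_t}\|F_{j_t})\le r_t\,\omega(r_t)\). So \eqref{eq:compensation} and \eqref{eq:occupation} give
\[
\cL(j)-T\le CS\sum_{k\ge0}\omega(2^{-k}).
\]
The series converges by Assumption~\ref{ass:main}, because \(\sum_{k\ge0}\log(1+2^{-k}z)\le C(1+(\log z)_+^2)\) for \(z>0\).

(iii) The first claim is immediate from \eqref{eq:compensation}. If \(r_t\le\theta/2\) and \(g_t\ne j_t\), then \(\|F_{p_t}-F_{g_t}\|\ge\theta/2\), so \(\KL(F_{p_t}\|F_{g_t})\ge\theta^2/2\) by Pinsker's inequality. The second claim follows from \eqref{eq:compensation} and~(i).
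\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:baseline}]
Apply Lemma~\ref{lem:polar} with \(\cH_t=\sigma(Y_1,\ldots,Y_t)\), for which \(T=I(E;Y)\). For an online decoder, part~(iii) gives \(\cL(g^-)\ge T\), and \eqref{eq:delay} gives the lower bound.

If \(r_{t+1}\le1/4\) and \(\|p_{t+1}-\pi'_t\|_1<1/4\), then \(\pi'_t(j_{t+1})>1/2\), and so \(\hE_t=j_{t+1}\). By part~(i), \eqref{eq:step} and Markov's inequality, \(\sum_t\PP(\hE^-_t\ne j_t)\le CS\). The upper bound now follows from part~(ii) and \eqref{eq:delay}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:offline}]
\emph{Lower bound.} Independently at each time, let \(Y'_t\) be a fresh draw from \(F_{E_t}\) with probability \(\delta\), and a blank otherwise. The pairs \((Y_t,Y'_t)\) satisfy Assumption~\ref{ass:main} with divergences \((1+\delta)\rho\) and with variances bounded uniformly in \(\delta\). By \eqref{eq:info-rd} and \(\Psi(1+\delta)\le2\Psi\),
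\[
I(E;Y'\mid Y)=I(E;Y,Y')-I(E;Y)\ge\Psi(1+\delta)-\Psi(1)-C\sqrt{S\Psi}.
\]
Let \(g\) be an optimal offline decoder. Apply \eqref{eq:radius} given \(Y\), taking for \(Q\) the law that \(Y'\) would have if the path were \(g\). This gives \(I(E;Y'\mid Y)\le\delta\cL_{\mathrm{off}}\).

\emph{Upper bound.} Let \(A\) contain each time independently with probability \(\delta\), and let \(Y''\) be \(Y\) with the observations in \(A\) replaced by blanks. Its divergences are \((1-\delta)\rho\), and its variances are again uniformly bounded. By \eqref{eq:info-rd},
\[
\sum_A\PP(A)\,I(E;Y_A\mid Y_{A^c})=I(E;Y)-I(E;Y'')\le\Psi(1)-\Psi(1-\delta)+C\sqrt{S\Psi}.
\]
Let \(l_t\) be the least expected loss at time \(t\) of an offline decoder, so that \(\cL_{\mathrm{off}}=\sum_tl_t\). For a fixed nonempty \(A\), the path \((E_t)_{t\in A}\) has no more sojourns than \(E\). Apply Lemma~\ref{lem:polar}(ii) to it, with the filtration that starts from \(\sigma(Y_{A^c})\) and adds the observations of \(A\) in order. The modes \(j_t\) are functions of \(Y\), so \(\sum_{t\in A}l_t\le I(E;Y_A\mid Y_{A^c})+CS\). Averaging over \(A\) gives the upper bound.

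For the last assertion, divide both bounds by \(\Psi\), pass to the limit with \(\delta\) fixed, let \(\delta\to0\), and use \eqref{eq:rd-law}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:app}}\label{app:app}

\begin{proof}[Proof of Proposition~\ref{prop:burst}]
(i) For the upper bound, take \(U=E\) if \(\alpha W>\log M\) and \(U\equiv1\) otherwise. Then \(I(E;U)\le H(B)+\PP(\alpha W>\log M)\log M\), and the distortion is \(W\one\{\alpha W\le\log M\}\).

For the lower bound, fix a path \(u\) that differs from \(1\) in exactly \(k\) slots. If the burst lies in none of them, then \(\rho(E,u)\ge W\). Otherwise \(\rho(E,u)\ge(k-1)\rho_{\min}\). Hence
\[
\EE\bigl[e^{-\alpha\rho(E,u)}\bigm|B\bigr]\le e^{-\alpha W}+\frac kM\,e^{-\alpha(k-1)\rho_{\min}}\le Ce^{-\min\{\alpha W,\log M\}}.
\]
The pattern \(B\) is a function of \(E\). So \eqref{eq:dv} gives, for every \(U\),
\[
I(E;U)\ge I(E;U\mid B)\ge\EE\min\{\alpha W,\log M\}-\alpha\,\EE\rho(E,U)-C.
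\]

(ii) Here \(S\le3\), and \(\Psi=\log M+O(1)\) by~(i). Let \(\Xi\) be the sum of \(\log(f_2/f_1)(Y_t)\) over the burst. Apply \eqref{eq:radius} with \(Q=\frac12P_Y+\frac12F_1^{\otimes n}\). Since \(P_Y\ge P_{Y|E}/M\),
\[
I(E;Y)\le\log2+\EE\min\{\log M,\Xi\}.
\]
The variable \(\Xi\) is a sum of \(m\) independent identically distributed terms with positive finite variance, and \(\EE\Xi\le\log M\). By the central limit theorem, \(\EE(\log M-\Xi)_+\ge c\sqrt m\) for large \(m\). Proposition~\ref{prop:baseline} gives \(\cL(\hE)\le\Psi-c\sqrt m+C\), and \(S\Psi\) is of order \(m\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:long}]
We have \(H(E)-H(E\mid Y)\le\Psi\le H(E)\) by \eqref{eq:info-rd}. By the chain rule and stationarity, it suffices to show that
\[
H(E_1\mid E_0,Y_1,\ldots,Y_m)\le C(\bar s+m\bar s_m+\beta^m),\qquad\beta:=\max_{i\ne j}\int\sqrt{f_i/f_j}\,dF_j<1.
\]
Let \(z_{ij}:=\min_{0\le k\le m}\prod_{t=1}^k(f_i/f_j)^{1/2}(Y_t)\), which is at most one. Given \(E_0=j\), assign probability \(z_{ij}/(2K)\) to each \(i\ne j\) and the rest to \(j\). We bound the cross-entropy of this guess conditionally on the path.

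If there is a switch from \(j\) to \(i\), the loss is \(\log(2K)-\log z_{ij}\). Its mean is at most \(C\) by \eqref{eq:kingman} when the new sojourn lasts at least \(m\) steps, and at most \(Cm\) in any case. These paths contribute at most \(C(\bar s+m\bar s_m)\).

If \(E_1=E_0=j\), the loss is at most \(K^{-1}\sum_{i\ne j}z_{ij}\). If the sojourn ends at time \(k\ge1\), possibly infinite, its mean is at most \(\beta^{\min\{k,m\}}\). Each finite \(k\) has probability at most \(\bar s\), so these paths contribute at most \(\beta^m+\bar s/(1-\beta)\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:window}]
\emph{The filter.} Apply Proposition~\ref{prop:long} with \(m=\lceil\ell/c\rceil\), which is at most \(k\) for small \(\bar s\). It gives \(\psi=\bar s\bar h(1+o(1))\). The first formula follows from Corollary~\ref{cor:stationary} with \(\rho_0=\Delta^2/(2\sigma^2)\).

\emph{The window, upper bound.} Put \(\gamma:=\Delta/(2\sigma)\). For every stationary switching law, the error of the window of length \(m\) is at most \(\Phibar(\gamma\sqrt m)+\bar s(m-1)/2\), where \(\Phibar\) is the standard normal tail \cite[Theorem~3.2(i)]{PN}. Taking \(m=\lceil2\ell/\gamma^2\rceil\) gives \(P^\star\le\bar s+4\kappa\ell\).

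\emph{The window, lower bound.} Code the regimes by signs \(\varepsilon_t=\pm1\), and let \(\Sigma_t\) be the sum of the signs in the window. Given the path, the error at time \(t\) is \(\Phibar(\gamma\varepsilon_t\Sigma_t/\sqrt m)\). Call a switch isolated if both adjacent sojourns last at least \(k\) steps. Isolated switches have rate at least \(\bar s-2\bar s_k=\bar s(1-o(1))\). Fix \(\delta\in(0,1)\) and consider three ranges.
\begin{enumerate}[label=(\alph*)]
\item If \(m\le2(1-\delta)\ell/\gamma^2\), the error is at least \(\Phibar(\gamma\sqrt m)\ge\bar s^{\,1-\delta+o(1)}\), which is much larger than \(\bar s\ell\).
\item If \(2(1-\delta)\ell/\gamma^2<m\le k\), the first \(m-1\) steps after an isolated switch contribute \(\sum_{a=1}^{m-1}\Phibar(\gamma(2a-m)/\sqrt m)=(m-1)/2\) errors, by the pairing of \(a\) with \(m-a\) used in \cite{PN}. The error is therefore at least \(4\kappa\ell(1-\delta-o(1))\).
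\item If \(m>k\), take an isolated switch at time \(t\). One of the two adjacent sojourns has a sign \(\varepsilon\) with \(\varepsilon\Sigma_t\le0\). Since \(\Sigma\) moves by at most \(2\) per step, the \(\lfloor\sqrt k\rfloor\) steps of that sojourn nearest to the switch each have error at least \(\Phibar(2\gamma)\). For large \(k\), these sets of steps are disjoint for different switches. The error is therefore at least \(c\,\bar s\ell^{3/2}\).
\end{enumerate}
Each bound is uniform over its range. Letting \(\delta\to0\) completes the proof.
\end{proof}

\end{document}
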